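# Sharp compactness thresholds and convergence without bounded iterates for alternating proximal forward-backward descent

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the ABC-PFB algorithm of Nikolova and Tan for a bilinear least-squares term with smooth, noncoercive regularizers. Their theorem on global minimizers and compact level sets fails as stated. We replace its threshold by optimal ones, for the matrix and the Hadamard products and for arbitrary regularization operators. We then dispense with thresholds. For Hadamard, convolution and matrix factorization models, and for almost all data, the products of the two factors converge from every initial point, even when the factors diverge and no minimizer exists. For the last two models the objective converges at the sharp rate $O(k^{-1/2})$. No Kurdyka–Łojasiewicz property is assumed: potentials that are only $\mathcal C^2$ are allowed, for almost all values of their weights.

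## 1 Introduction

This paper deals with problems in which two unknowns are regularized separately and observed through their product:

$$J(x,y)=F(x)+G(y)+\tfrac12\|x\cdot y-w\|^2. \tag{1}$$

Here $(x,y)\mapsto x\cdot y$ is bilinear, and the smooth functions $F$ and $G$ penalize $Ax$ and $By$ for linear operators $A$ and $B$. Such objectives occur in multiplicative image decomposition, blind deconvolution and graph-regularized matrix factorization [16]. Often $A$ and $B$ are difference operators, so $J$ is not coercive.

Nikolova and Tan [13] minimize $J$ by the ABC-PFB algorithm, which alternates between $x$ and $y$, with gradient steps on the regularizers and proximal steps on the data term. They show that the limit points of a bounded sequence of iterates are critical. Boundedness is to come from [13, Theorem 1], which asserts that $J$ has a global minimizer and has compact level sets below $s=\inf_{\ker A\times\ker B}J$.

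Convergence of the whole sequence was obtained in [14] under two hypotheses: bounded iterates and the Kurdyka–Łojasiewicz (KL) property. The same hypotheses are used for related schemes in [1, 2, 18]. In [9, 10], boundedness is proved for explicit methods with small steps, provided the continuous gradient trajectories are bounded. Unbounded gradient trajectories of definable functions converge in direction [8, 4]; see also the non-oscillation results of [19]. These last works concern continuous time.

For (1), boundedness can really fail. Example 1 contradicts [13, Theorem 1]: there is no minimizer, and every sequence started below $s$ diverges. We prove the following instead.

- For the matrix product and arbitrary $A,B$, we find the largest compactness threshold valid for all regularization weights (Theorem 1). For the Hadamard product we find the exact threshold for each choice of weights (Theorem 2).
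- For any bilinear map and almost all parameters, a sequence with a limit point has finite length. No KL assumption is made (Theorem 3).
- Our main result is that, for almost all parameters, **$x^k\cdot y^k$ converges from every initial point, over the full range of step-sizes** (Theorem 4). It covers Hadamard products and full convolutions with arbitrary $A,B$, and matrix products with penalties on $Ax$ and $yB$ for matrices $A,B$. In the last two cases the objective converges at rate $O(k^{-1/2})$ and the factors are $O(k^{1/4})$. Both exponents are sharp.

For analytic potentials, "almost all parameters" means almost all $w$. Otherwise the weights of the non-analytic potentials count as parameters too.

The main tool is an error bound for the product that holds on unbounded level sets. As in [6], genericity comes from Sard's theorem on a graph of small dimension. In [6] the problem is semialgebraic and all variables are tilted. Here $w$ tilts only the product, so critical points may remain degenerate or lie at infinity. Weighting the gradient by the size of the variable is borrowed from the study of asymptotic critical values [11].

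**Outline of the paper** Section 2 proves an abstract error bound. Section 3 states the assumptions and recalls the algorithm. Level sets are treated in section 4 and convergence in section 5.

**Notations** The spaces $U\ni x$, $V\ni y$ and $W\ni w$ are Euclidean, and $z=(x,y)$. Matrices carry the Frobenius norm. We set $\operatorname{lev}_{\le r}J=\{z: J(z)\le r\}$ and $\inf\varnothing=+\infty$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the running point or index.

## 2 Preliminaries

### 2.1 Subanalytic families

*Definable* means globally subanalytic. We use the following facts [5, 17]. Semialgebraic maps are definable, and so are analytic maps restricted to relatively compact balls of their domains. Definability is preserved by first-order constructions such as closures, infima and derivatives. A definable family of nonempty sets has a definable selection. A definable set has a finite stratification into definable analytic manifolds, compatible with any given definable subset.

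We also need the Puiseux theorem with parameters [15], [17, §1.8]. Let $D$ be an open ball, possibly of dimension zero, and let $\gamma$ be a definable vector-valued map on $D\times(0,\varepsilon)$. After replacing $D$ by some ball inside it and decreasing $\varepsilon$, either $\gamma\equiv0$ or

$$\gamma(\zeta,t)=t^\kappa g(\zeta,t^{1/d}), \tag{2}$$

where $\kappa\in\mathbb Q$, $d\ge1$ is an integer, and $g$ is analytic and nowhere zero near $\overline D\times[0,\varepsilon^{1/d}]$. In both cases

$$\|\partial_{\zeta_j}\gamma\|\lesssim\|\gamma\|,\qquad \|\partial_t\gamma\|\lesssim\|\gamma\|/t. \tag{3}$$

We shrink the domain in this way, finitely many times, whenever (2) or (3) is used.

### 2.2 An error bound for multipliers

Let $Z=Z_1\times\dots\times Z_q$ be a product of Euclidean spaces, called *blocks*. For a $\mathcal C^1$ function $K$, set

$$E_K(z)=\sum_{j=1}^q\|z_j\|\,\|\nabla_{z_j}K(z)\|.$$

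Let $\Omega\subset Z$ be open and definable, and let $h:\Omega\to\mathbb R$ and $\pi:\Omega\to\mathbb R^N$ be analytic and definable. For $\ell\in\mathbb R^N$ put $K_\ell=h+\langle\ell,\pi\rangle$ and $E(z,\ell)=E_{K_\ell}(z)$. Let $L\subset\mathbb R^{2N}$ be the set of limits of sequences $(\pi(z^k),\ell^k)$ with $E(z^k,\ell^k)\to0$. The points $z^k$ need not be bounded. The set $L$ is closed and definable.

The proof of (a) below is a wing argument of the kind used in stratification theory, cf. [12]. Part (b) is a variant of the Bochnak–Łojasiewicz inequality at infinity [3].

**Lemma 1.**

(a) *There is a definable $L_0\subset L$ with $\dim L_0<N$ such that each point of $L\setminus L_0$ has a neighborhood $O$ in which $L$ is an $N$-dimensional $\mathcal C^2$ manifold and*
$$\operatorname{dist}\big((\pi(z),\ell),L\big)\lesssim E(z,\ell)\quad\text{whenever }(\pi(z),\ell)\in O. \tag{4}$$

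(b) *Fix $h^*\in\mathbb R$ and $\pi^*\in\mathbb R^N$. For $\ell$ in a bounded set and $h(z)$ close enough to $h^*$,*
$$|h(z)-h^*|\lesssim E(z,\ell)+\|\pi(z)-\pi^*\|.$$

*Proof.* Consider a definable family $(z,\ell)(\zeta,t)$. Write $P=(\pi(z),\ell)$, $\partial_0=\partial_t$, and $\partial_j=\partial_{\zeta_j}$ for $j\ge1$. Set
$$\vartheta_j=\langle\nabla K_\ell(z),\partial_jz\rangle=\partial_j(h\circ z)+\langle\ell,\partial_j(\pi\circ z)\rangle.$$
Applying (3) to each block of $z$ gives
$$|\vartheta_0|\lesssim E/t,\qquad|\vartheta_j|\lesssim E\quad(j\ge1). \tag{5}$$
With the symplectic form $\omega((p,\ell),(p',\ell'))=\langle\ell,p'\rangle-\langle\ell',p\rangle$, differentiation gives
$$\partial_i\vartheta_j-\partial_j\vartheta_i=\omega(\partial_iP,\partial_jP). \tag{6}$$
The $\vartheta_j$ are definable, so (3) applies to them as well.

*Step 1: $\omega$ vanishes on the strata of $L$.* Let $\sigma:D\to L$ be a definable analytic chart of a stratum. Select a family with $\|P-\sigma(\zeta)\|+E\le t$. For $i,j\ge1$, (3) and (5) give $\partial_i\vartheta_j=O(t)$ and $\partial_jP=\partial_j\sigma+O(t)$. By (6), $\omega(\partial_i\sigma,\partial_j\sigma)=0$ on a ball inside $D$. We can start from any ball, so this holds on a dense set, hence everywhere. In particular $\dim L\le N$.

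*Step 2: proof of (a).* Let $L_0$ be the definable set of points of $L$ that have no neighborhood as in (a). Suppose $\dim L_0=N$. Then $L_0$ contains an $N$-dimensional analytic chart $\sigma(D)$ that is open in $L$. Let $m(\zeta,t)$ be the minimum of $1$ and
$$\inf\big\{E(z,\ell)/t:\ (\pi(z),\ell)=\sigma(\zeta)+t\nu,\ \ \nu\text{ a unit normal to }L\text{ at }\sigma(\zeta)\big\}.$$
By (2), after shrinking, either $m$ is bounded away from zero or $m=O(t^\kappa)$ with $0<\kappa\le1$. In the first case, projecting onto $L$ shows that (4) holds near each point of $\sigma(D)$. This contradicts $\sigma(D)\subset L_0$.

In the second case, select a family with $P=\sigma(\zeta)+t\nu(\zeta,t)$ and $E\le t(m+t)=O(t^{1+\kappa})$. Since $\|\nu\|=1$, the exponent of $\nu$ in (2) is zero. Hence $\partial_jP\to\partial_j\sigma$ for $j\ge1$, and $\partial_0P\to\nu(\zeta,0)$, as $t\to0$. By (3) and (5), $\partial_j\vartheta_0-\partial_0\vartheta_j=O(t^\kappa)$. Thus (6) shows that $\nu(\zeta,0)$ is $\omega$-orthogonal to the tangent space of $L$. By Step 1, this $N$-dimensional space equals its own $\omega$-orthogonal. So the unit vector $\nu(\zeta,0)$ is both tangent and normal, a contradiction.

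*Step 3: proof of (b).* If (b) fails, apply (2) to the infimum of $(E+\|\pi-\pi^*\|)/t$ over $\{|h-h^*|=t\}$, truncated at $1$. Definable selection gives a curve with $\ell$ bounded, $h(z)=h^*\pm t$ with a fixed sign, and $E+\|\pi(z)-\pi^*\|=o(t)$. By (3) and (5),
$$\pm1=\vartheta_0-\langle\ell,\partial_0(\pi\circ z)\rangle\to0,$$
which is absurd. □

## 3 The objective and the ABC-PFB algorithm

We take regularizers of the form considered in [13, Remark 4]:
$$F(x)=\sum_{i\in\mathcal I_F}\mu_i\varphi_i(\|A_ix\|^2),\qquad G(y)=\sum_{i\in\mathcal I_G}\mu_i\varphi_i(\|B_iy\|^2).$$
The index sets are finite and disjoint, the weights $\mu_i$ are positive, and $A=(A_i)$, $B=(B_i)$ are linear. We write $a_i(z)$ for the argument of $\varphi_i$. The following is assumed throughout.

**Assumption ($\varphi$)**

(a) Each $\varphi_i$ is $\mathcal C^2$, strictly increasing and unbounded on $[0,\infty)$, with $\varphi_i(0)=0$.

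(b) Each $\varphi_i\circ a_i$ has a Lipschitz gradient.

(c) Let $\mathcal I$ be the set of indices for which $\varphi_i$ is not analytic near $[0,\infty)$. For $i\in\mathcal I$, $\varphi_i'>0$ on $[0,\infty)$.

The potentials $t$, $\sqrt{1+t}-1$ and $\log(1+t)$ qualify, with $\mathcal I=\varnothing$. Unlike [13], we require unbounded potentials, smoothness in the squared norm, and (c). On each level set of $J$, the quantities $x\cdot y$, $Ax$, $By$, $\nabla F(x)$ and $\nabla G(y)$ are bounded.

**Algorithm 1** (ABC-PFB [13]). Choose $z^0$ and $\tau_1,\tau_2>0$ with $\tau_1\mathrm L_{\nabla F}<2$ and $\tau_2\mathrm L_{\nabla G}<2$, where $\mathrm L$ denotes a Lipschitz constant. For $k\ge0$, set
$$\begin{aligned}
x^{k+1}&=\arg\min_x\ \langle\nabla F(x^k),x\rangle+\tfrac12\|x\cdot y^k-w\|^2+\tfrac1{2\tau_1}\|x-x^k\|^2,\\
y^{k+1}&=\arg\min_y\ \langle\nabla G(y^k),y\rangle+\tfrac12\|x^{k+1}\cdot y-w\|^2+\tfrac1{2\tau_2}\|y-y^k\|^2.
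\end{aligned}$$

When $k$ is fixed we write $(x,y)=z^k$ and $(x^+,y^+)=z^{k+1}=(x+\xi,y+\eta)$. The successive residuals are $R=x\cdot y-w$, $R'=x^+\cdot y-w$ and $R^+=x^+\cdot y^+-w$. We put
$$p^k=x^k\cdot y^k,\qquad\delta_k^2=\|\xi\|^2+\|\eta\|^2+\|\xi\cdot y\|^2+\|x^+\cdot\eta\|^2.$$
In particular $\|p^{k+1}-p^k\|\le2\delta_k$.

**Lemma 2.** *We have $J(z^k)-J(z^{k+1})\gtrsim\delta_k^2$. Hence $J(z^k)$ decreases to a limit $J^*$ and $\sum\delta_k^2<\infty$. Moreover, for all $\alpha\in U$ and $\beta\in V$,*
$$|\langle\nabla_xJ(z^k),\alpha\rangle|\lesssim\delta_k(\|\alpha\|+\|\alpha\cdot y^k\|),\qquad|\langle\nabla_yJ(z^k),\beta\rangle|\lesssim\delta_k(\|\beta\|+\|x^k\cdot\beta\|). \tag{7}$$

*Proof.* The optimality conditions are
$$\langle\xi/\tau_1+\nabla F(x),\alpha\rangle=-\langle R',\alpha\cdot y\rangle,\qquad\langle\eta/\tau_2+\nabla G(y),\beta\rangle=-\langle R^+,x^+\cdot\beta\rangle. \tag{8}$$
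Taking $\alpha=\xi$ gives $\frac12\|R\|^2-\frac12\|R'\|^2=\langle\xi/\tau_1+\nabla F(x),\xi\rangle+\frac12\|\xi\cdot y\|^2$. With the descent lemma for $F$,
$$J(x,y)-J(x^+,y)\ge\Big(\frac1{\tau_1}-\frac{\mathrm L_{\nabla F}}2\Big)\|\xi\|^2+\frac12\|\xi\cdot y\|^2.$$
The second half-step is treated in the same way, which proves the decrease. Next, (8) gives
$$\begin{aligned}
\langle\nabla_xJ(z^k),\alpha\rangle&=-\langle\xi,\alpha\rangle/\tau_1-\langle\xi\cdot y,\alpha\cdot y\rangle,\\
\langle\nabla_yJ(z^k),\beta\rangle&=-\langle\eta,\beta\rangle/\tau_2-\langle R^+-R,x\cdot\beta\rangle-\langle R^+,\xi\cdot\beta\rangle.
\end{aligned}$$
The residuals are bounded, so (7) follows. □

From now on, $e_k=J(z^k)-J^*$.

## 4 Level sets and global minimizers

Set $s_\infty=\liminf_{\|z\|\to\infty}J(z)$. The set $\operatorname{lev}_{\le r}J$ is compact for $r<s_\infty$ and unbounded for $r>s_\infty$. If $J(z^0)<s_\infty$, then $J$ has a global minimizer and the iterates are bounded. The constant $s$ of [13] cannot play this role.

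**Example 1.** Let $U=V=W=\mathbb R$, $A=0$, $B=1$, $w\ne0$, and
$$J(x,y)=\tfrac12y^2+\tfrac12(xy-w)^2.$$
The hypotheses of [13, Theorem 1] hold and $s=w^2/2$. But $J>0$ everywhere, while $J(t,w/t)\to0$ as $t\to\infty$. So there is no minimizer and $s_\infty=0$. The only critical point is the origin, where $J=s$. By (7), limit points of the iterates are critical. Hence $\|z^k\|\to\infty$ whenever $J(z^0)<s$.

### 4.1 The matrix product

Let $x\in\mathbb R^{m\times n}$, $y\in\mathbb R^{n\times m'}$ and $x\cdot y=xy$, with arbitrary linear operators $A,B$. Let $\mathcal A$ be the family of subspaces of $\mathbb R^m$ of dimension at most $n$ that contain the column space of some nonzero $u\in\ker A$. Define $\mathcal B$ in $\mathbb R^{m'}$ likewise, using row spaces of nonzero elements of $\ker B$. Both families are compact. With $\mathrm P_\Lambda$ the orthogonal projector onto $\Lambda$, set
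$$s_*=\frac12\min\Big\{\inf_{\Lambda\in\mathcal A}\|w-\mathrm P_\Lambda w\|^2,\ \inf_{\Lambda\in\mathcal B}\|w-w\mathrm P_\Lambda\|^2\Big\}.$$
Like $s$, this number depends only on $w$ and the two kernels.

**Theorem 1.**

(a) *We have $s_*\le s_\infty\le s_*+C\max_i\mu_i$, with $C$ independent of the weights. Thus $s_*$ is the largest compactness threshold valid for all weights.*

(b) *If all nonzero elements of $\ker A$ and $\ker B$ have rank $n$, then $s_\infty=s_*$.*

(c) *Suppose the singular values of $w$ satisfy $\sigma_n>\sigma_{n+1}$, and its leading $n$-dimensional left and right singular spaces lie outside $\mathcal A$ and $\mathcal B$, respectively. Then, for small enough weights, $J$ attains a minimum $\widehat J<s_*$, and $\operatorname{lev}_{\le r}J$ is compact and nonempty for all $r\in[\widehat J,s_*)$.*

*Proof.* Take a sequence in a level set with, say, $\|x^k\|\to\infty$. Along a subsequence, the column spaces $\Lambda_k$ of $x^k$ converge to some $\Lambda$, and $x^k/\|x^k\|\to u$. Since $Ax^k$ is bounded, $u\in\ker A$. The columns of $u$ lie in $\Lambda$, so $\Lambda\in\mathcal A$. As $J(z^k)\ge\frac12\|w-\mathrm P_{\Lambda_k}w\|^2$, we get $s_\infty\ge s_*$.

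For the upper bound we may suppose that $s_*$ is finite and is attained at $\Lambda\in\mathcal A$, with kernel element $u$. Since $\dim\ker u\ge\dim\Lambda-\operatorname{rank}u$, some matrix $\bar x$ maps $\ker u\subset\mathbb R^n$ onto a complement of the range of $u$ in $\Lambda$. We can therefore write $\mathrm P_\Lambda w=u\beta+\bar x\bar y$ with $u\bar y=0$. Then
$$(\bar x+tu)(\bar y+\beta/t)=\mathrm P_\Lambda w+\bar x\beta/t.$$
Along this unbounded curve, $J$ tends to $s_*+F(\bar x)+G(\bar y)$ as $t\to\infty$. This proves (a). If $u$ has rank $n$, we can take $\bar x=0$ and $\bar y=0$, which proves (b).

In (c), the Eckart–Young theorem gives $s_*>\frac12\sum_{j>n}\sigma_j^2$. A fixed factorization of the best rank-$n$ approximation of $w$ thus satisfies $J<s_*$ for small weights. Now use (a). □

### 4.2 The Hadamard product

Let $U=V=W=\mathbb R^m$ and $(x\cdot y)_i=x_iy_i$. Call a pair $(S,T)$ of disjoint index sets *admissible* if $S$ is the support of a vector of $\ker A$ and $T$ is the support of a vector of $\ker B$. On the space $Z_{S,T}=\{z: x_T=0,\ y_S=0\}$ define
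$$J_{S,T}(x,y)=F(x)+G(y)+\frac12\sum_{i\notin S\cup T}(x_iy_i-w_i)^2.$$

**Lemma 3.** *Every sequence $\{z^k\}_k$ in a level set of $J$ has a subsequence along which, for some admissible $(S,T)$ and some $\bar z\in Z_{S,T}$:*

(a) *$|x_i^k|\to\infty$ for $i\in S$, and $x_i^k\to\bar x_i$ for $i\notin S$;*

(b) *$|y_i^k|\to\infty$ for $i\in T$, and $y_i^k\to\bar y_i$ for $i\notin T$;*

(c) *$Ax^k\to A\bar x$ and $By^k\to B\bar y$.*

*Proof.* Extract so that each coordinate converges or tends to infinity in modulus. This defines $S$ and $T$. The products are bounded, so $y^k_S\to0$ and $x_T^k\to0$. In particular $S\cap T=\varnothing$.

The linear map $x\mapsto(Ax,x_{S^c})$ is bounded along the sequence. Let $u^k$ be the orthogonal projection of $x^k$ onto its kernel. Then $x^k-u^k$ is bounded, and we may assume it converges to some $\bar x$. For large $k$, the vector $u^k\in\ker A$ has support exactly $S$. The same construction for $y^k$ completes the proof. □

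**Theorem 2.** *The number $s_\infty$ is the least of the values $\inf J_{S,T}$ over all admissible pairs $(S,T)\ne(\varnothing,\varnothing)$.*

*Proof.* Lemma 3 gives the lower bound. Conversely, let $\bar z\in Z_{S,T}$, and let $u\in\ker A$ and $v\in\ker B$ have supports $S$ and $T$. Start from $(\bar x+tu,\bar y+tv)$ with $t$ large. Replace the zero entries $y_i$, $i\in S$, by $w_i/(\bar x_i+tu_i)$, and the zero entries $x_i$, $i\in T$, by $w_i/(\bar y_i+tv_i)$. These changes are $O(1/t)$ and make the residual vanish on $S\cup T$. Hence $J\to J_{S,T}(\bar z)$ along an unbounded curve. □

*Remark 1.* If $A$ consists of finite differences, its kernel contains the constants. Taking $S=\{1,\dots,m\}$ gives $s_\infty=\inf J=0$. A minimizer then exists only if $w=u\cdot v$ with $u\in\ker A$ and $v\in\ker B$. In this basic case no level-set argument can bound the iterates.

## 5 Convergence for almost all data

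The bilinear map is again arbitrary. We fix the operators, the potentials and the weights $\mu_i$ with $i\notin\mathcal I$. The *parameter* is $(w,(\mu_i)_{i\in\mathcal I})$, and "almost every" refers to Lebesgue measure. The exceptional sets below do not depend on $z^0$, $\tau_1$ or $\tau_2$.

### 5.1 Facts on $J$

Let $\pi(z)=(x\cdot y,(a_i(z))_{i\in\mathcal I})\in W\times\mathbb R^{\mathcal I}=\mathbb R^N$, and fix a decomposition of $U\times V$ into blocks.

**Proposition 1.** *For almost every parameter and every $c>0$, the following hold on $\operatorname{lev}_{\le c}J$.*

(a) *There is a nonempty finite set $\Pi\subset\mathbb R^N$ such that $\operatorname{dist}(\pi(z),\Pi)\lesssim E_J(z)$.*

(b) *For each $c^*\in\mathbb R$, we have $|J(z)-c^*|\lesssim E_J(z)$ whenever $J(z)$ is close enough to $c^*$.*

*Proof.* Extend each $\varphi_i$, $i\in\mathcal I$, to a $\mathcal C^2$ function on $\mathbb R$ with positive derivative. Write $J=h+\Phi\circ\pi$, where
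$$h(z)=\tfrac12\|x\cdot y\|^2+\sum_{i\notin\mathcal I}\mu_i\varphi_i(a_i(z)),\qquad\Phi(p,a)=\tfrac12\|w\|^2-\langle w,p\rangle+\sum_{i\in\mathcal I}\mu_i\varphi_i(a_i).$$
The maps $h$ and $\pi$ do not depend on the parameter. They are analytic and definable on $\Omega_j=\{z: a_i(z)<j\text{ for all }i\}$, for each integer $j\ge1$. With $\ell(z)=\nabla\Phi(\pi(z))$ we have $E_J(z)=E(z,\ell(z))$. The $\mathcal C^1$ map
$$\Gamma:\mathbb R^{2N}\to\mathbb R^N,\qquad\Gamma\big((p,a),(\ell_p,\ell_a)\big)=\big(-\ell_p,\ (\ell_{a,i}/\varphi_i'(a_i))_{i\in\mathcal I}\big)$$
does not depend on the parameter either, and $\Gamma(\pi(z),\ell(z))$ equals the parameter.

For each $j$, take $L$ and $L_0$ from Lemma 1 on $\Omega_j$. Discard the parameters in $\Gamma(L_0)$, which is null since $\dim L_0<N$. Discard also the critical values of $\Gamma$ on the $N$-dimensional manifold $L\setminus L_0$. They form a null set by Sard's theorem for $\mathcal C^1$ maps between manifolds of equal dimension.

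Fix a remaining parameter, and choose $j$ with $\operatorname{lev}_{\le c}J\subset\Omega_j$. The closure $\mathcal K$ of $\{(\pi(z),\ell(z)): J(z)\le c\}$ is compact, and $\Gamma$ is constant on it. Let $P^*\in\mathcal K\cap L$. Then $P^*\notin L_0$, and $\Gamma|_L$ is a local diffeomorphism at $P^*$. For $P\in\mathcal K$ near $P^*$, let $P'$ be a nearest point of $L$. Since $\Gamma(P)=\Gamma(P^*)$,
$$\|P'-P^*\|\lesssim\|\Gamma(P')-\Gamma(P)\|\lesssim\|P'-P\|.$$
Hence $\|P-P^*\|\lesssim\operatorname{dist}(P,L)$. It follows that $\mathcal K\cap L$ is discrete, and therefore finite.

Let $\Pi$ be a nonempty finite set containing the first components of the points of $\mathcal K\cap L$. When $(\pi(z),\ell(z))$ is near one of these points, (4) gives (a). Elsewhere $E_J$ is bounded away from zero, by compactness of $\mathcal K$ and the definition of $L$. Since $\pi$ is bounded on the level set, (a) holds there too.

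For (b) we may assume that $E_J(z)$ is small. Let $\pi^*\in\Pi$ be nearest to $\pi(z)$, and set $h^*=c^*-\Phi(\pi^*)$. By (a),
$$h(z)-h^*=J(z)-c^*+O(E_J(z)).$$
So $h(z)$ is close to $h^*$. Lemma 1(b), applied to the finitely many pairs $(h^*,\pi^*)$, gives $|h(z)-h^*|\lesssim E_J(z)$. This proves (b). □

### 5.2 Sequences with a limit point

**Theorem 3.** *For almost every parameter, every sequence generated by Algorithm 1 that has a limit point has finite length and converges to a critical point of $J$. This applies in particular when $J(z^0)<s_\infty$.*

*Proof.* Let $z^*$ be a limit point. By (7), $\|\nabla J(z^k)\|\lesssim\delta_k$ for $z^k$ near $z^*$. So $z^*$ is critical, and $J(z^*)=J^*$. Near $z^*$ we have $E_J\lesssim\|\nabla J\|$. Proposition 1(a) therefore gives $\pi(z^*)\in\Pi$ and
$$\|\pi(z)-\pi(z^*)\|\lesssim\|\nabla J(z)\|.$$
Let $K=K_{\ell(z^*)}$. Since $\Phi$ is $\mathcal C^2$, Taylor's formula yields, near $z^*$,
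$$\|\nabla K(z)\|\lesssim\|\nabla J(z)\|,\qquad J(z)-J^*=K(z)-K(z^*)+O(\|\nabla J(z)\|^2).$$
The function $K$ is analytic. Łojasiewicz's gradient inequality gives $\theta\in[\frac12,1)$ with $|K-K(z^*)|^\theta\lesssim\|\nabla K\|$ near $z^*$. Consequently $|J-J^*|^\theta\lesssim\|\nabla J\|$ on a ball around $z^*$.

The rest is the standard argument of [1]. If some $e_k$ vanishes, the sequence is stationary from then on. Otherwise, while $z^k$ lies in the ball,
$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)e_k^{-\theta}(e_k-e_{k+1})\gtrsim\delta_k\ge\|z^{k+1}-z^k\|.$$
Start at an index where $\|z^k-z^*\|$ and $e_k$ are small enough. Summation shows by induction that the sequence stays in the ball and has finite length. □

*Remark 2.* Assumption ($\varphi$) alone does not imply the KL property. Take $J=\varphi(x^2)+\varphi(y^2)+\frac12(xy-1)^2$ on $\mathbb R^2$. Near $t=\frac12$ let $2\varphi(t)=1-\frac12(t-1)^2+\chi(t-\frac12)$, with $\chi(t)=e^{-1/t^2}\sin(1/t)$. Then $J(x,x)=1+\chi(x^2-\frac12)$. By symmetry, critical points of $J$ with values above $1$ accumulate at a point where $J=1$.

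### 5.3 Growth of the factors

To treat sequences without limit points, we assume one of the following.

**Assumption (Had)** The product is the Hadamard product.

**Assumption (Mat)** The product is the matrix product, each $A_i$ is left multiplication by a matrix, and each $B_i$ is right multiplication by a matrix.

**Assumption (Ker)** If $x\neq0$, $y\ne0$ and $x\cdot y=0$, then $Ax\ne0$ and $By\ne0$.

Assumption (Ker) holds for all $A,B$ when the product has no zero divisors, as for full convolution. It also holds in the situation of Theorem 1(b).

Under (Ker), $\|x\|\|y\|$ is bounded on each level set. Otherwise, normalizing both factors along a sequence gives unit vectors with product zero, one of which lies in the corresponding kernel.

Let $|\cdot|$ be the spectral norm under (Mat) and the Euclidean norm under (Ker). Set
$$\rho_k=\max\{1,\ |x^j|,\ |y^j|:\ j\le k\}.$$
The next proof uses a discrete form of the balance between factors that is known for gradient flows [7].

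**Lemma 4.** *Under (Mat) or (Ker), for every parameter,*
$$\rho_{k+1}^2-\rho_k^2\lesssim\delta_k+\rho_k^{-2}\qquad\text{and}\qquad\rho_k=O(k^{1/4}). \tag{9}$$

*Proof.* We may assume $\rho_{k+1}>\rho_k$. Then $\rho_{k+1}$ is the norm of $x^+$ or of $y^+$, which we call the large factor.

We define orthogonal projections $\alpha\mapsto\hat\alpha$ on $U$ and $\beta\mapsto\hat\beta$ on $V$. Under (Ker) they are the identity. Under (Mat) they are $\hat\alpha=\alpha qq^{\mathrm T}$ and $\hat\beta=qq^{\mathrm T}\beta$. Here $q$ is a leading unit right singular vector of $x^+$ if $x^+$ is the large factor, and a leading unit left singular vector of $y^+$ otherwise.

In all cases $\hat\alpha\cdot\beta=\alpha\cdot\hat\beta=\hat\alpha\cdot\hat\beta$, the projected large factor has norm $\rho_{k+1}$, and
$$\|\hat x^+\|\|\hat y^+\|\lesssim1,\qquad\|\hat x^+\cdot\eta\|\lesssim\delta_k. \tag{10}$$
Under (Ker), (10) is clear. Under (Mat), $\|\hat x^+\|\|\hat y^+\|=\|x^+qq^{\mathrm T}y^+\|$. If $x^+$ is large, then $x^+qq^{\mathrm T}=uu^{\mathrm T}x^+$ for a unit vector $u$, which gives both bounds. If $y^+$ is large, the first bound follows symmetrically. It implies $\|\hat x^+\|\lesssim1$, and hence the second.

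Write $\nabla F(x)=M_Fx$ with $M_F=2\sum_{i\in\mathcal I_F}\mu_i\varphi_i'(a_i(z^k))A_i^*A_i$, and likewise $\nabla G(y)=M_Gy$. These operators are positive semidefinite, are bounded uniformly in $k$, and commute with the projections. Set
$$X=\langle\hat\xi/\tau_1+M_F\hat x,\hat x^+\rangle,\qquad Y=\langle\hat\eta/\tau_2+M_G\hat y,\hat y^+\rangle.$$
By (8) with $\alpha=\hat x^+$ and $\beta=\hat y^+$, and then by (10),
$$X-Y=\langle R^+-R',\hat x^+\cdot\hat y^+\rangle+\langle R',\hat x^+\cdot\eta\rangle=O(\delta_k).$$

Suppose $x^+$ is large. Then $\|\hat y^+\|\lesssim1/\rho_k$, and $\hat y=\hat y^+-\hat\eta$ gives $|Y|\lesssim\delta_k+\rho_k^{-2}$. Completing the square gives $\langle M_F\hat x,\hat x^+\rangle\ge-\frac14\langle M_F\hat\xi,\hat\xi\rangle$. Therefore
$$\rho_{k+1}^2-\rho_k^2\le\|\hat x^+\|^2-\|\hat x\|^2\le2\langle\hat\xi,\hat x^+\rangle\le2\tau_1X+C\delta_k^2\lesssim\delta_k+\rho_k^{-2}.$$
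If $y^+$ is large, exchange the roles of $X$ and $Y$.

Finally, fix $k$. The increments of $\rho_j^2$ are bounded, and they are $\lesssim\delta_j+k^{-1/2}$ once $\rho_j^2\ge\sqrt k$. Since $\sum_{j<k}\delta_j=O(\sqrt k)$ by the Cauchy–Schwarz inequality, $\rho_k^2=O(\sqrt k)$. □

Under (Ker) we use the two blocks $x$ and $y$. Under (Mat) the blocks are the columns of $x$ and the rows of $y$.

**Lemma 5.** *Under (Mat) or (Ker), there are points $\tilde z^k$ with $J(\tilde z^k)=J(z^k)$, $\pi(\tilde z^k)=\pi(z^k)$ and $E_J(\tilde z^k)\lesssim\rho_k\delta_k$.*

*Proof.* Under (Ker), take $\tilde z^k=z^k$ and use (7) together with the bound on $\|x\|\|y\|$.

Under (Mat), choose an orthogonal matrix $Q=(q_1,\dots,q_n)$ such that $xQ$ has orthogonal columns. Put $\tilde z^k=(xQ,Q^{\mathrm T}y)$. This transformation preserves $J$ and $\pi$. By (7),
$$\begin{aligned}
E_J(\tilde z^k)&=\sum_j\Big(\|xq_j\|\,\|\nabla_xJ(z^k)q_j\|+\|q_j^{\mathrm T}y\|\,\|q_j^{\mathrm T}\nabla_yJ(z^k)\|\Big)\\
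&\lesssim\delta_k\sum_j\Big(\|xq_j\|+\|q_j^{\mathrm T}y\|+\|xq_j\|\,\|q_j^{\mathrm T}y\|\Big).
\end{aligned}$$
By orthogonality, $\sum_j\|xq_j\|^2\|q_j^{\mathrm T}y\|^2=\|xy\|^2$, which is bounded. The claim follows. □

### 5.4 Convergence of the products

**Theorem 4.** *Assume (Had), (Mat) or (Ker). For almost every parameter, the following hold for every initial point and all step-sizes allowed in Algorithm 1.*

(a) *The products $x^k\cdot y^k$ converge. Their limit $p^*$ belongs to a finite set that depends only on $J$ and on an upper bound for $J(z^0)$.*

(b) *Under (Mat) or (Ker),*
$$J(z^k)-J^*=O(k^{-1/2}),\qquad\|z^k\|=O(k^{1/4}),\qquad\|x^k\cdot y^k-p^*\|=O(k^{-1/8}).$$

*Proof.* *Case 1: (Mat) or (Ker).* We may assume $e_k>0$ for all $k$. Let $\Pi_W$ be the projection of $\Pi$ onto $W$, and let $D_k=\operatorname{dist}(p^k,\Pi_W)$. Proposition 1 and Lemma 5 give, for large $k$,
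$$D_k\lesssim\rho_k\delta_k,\qquad e_k\lesssim\rho_k\delta_k. \tag{11}$$

We first show that $b_k=e_k\rho_k^2$ is bounded. By Lemma 2 and (9), there are $c,C>0$ with
$$b_{k+1}-b_k\le-c\rho_k^2\delta_k^2+Ce_k\delta_k+Ce_k\rho_k^{-2}.$$
In particular the increments of $b_k$ are bounded above. Since $e_k\rho_k^{-2}=e_k^2/b_k$, (11) yields
$$b_{k+1}-b_k\le\rho_k^2\delta_k^2\Big(-c+\frac{C'}{\rho_k}+\frac{C'}{b_k}\Big).$$
As $\rho_k^2\ge b_k/e_0$, the bracket is negative whenever $b_k$ exceeds a fixed constant. So $b_k$ is bounded, that is,
$$\rho_k\lesssim e_k^{-1/2}. \tag{12}$$

Now $e_k-e_{k+1}\gtrsim\delta_k^2\gtrsim e_k^2/\rho_k^2\gtrsim e_k^3$. Hence $e_{k+1}^{-2}-e_k^{-2}\gtrsim1$, and $e_k=O(k^{-1/2})$.

Next, $|D_{k+1}-D_k|\le2\delta_k$. Together with (11) and (12), this gives
$$|D_{k+1}^2-D_k^2|\lesssim\rho_k\delta_k^2\lesssim\frac{e_k-e_{k+1}}{\sqrt{e_k}}\le2\big(\sqrt{e_k}-\sqrt{e_{k+1}}\big).$$
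Thus $D_k^2$ converges. Its limit is zero, because (9) and (11) give $\sum D_k^2/\sqrt k<\infty$. Summing the last display from $k$ to infinity yields $D_k^2\lesssim\sqrt{e_k}\lesssim k^{-1/4}$.

The set $\Pi_W$ is finite and $p^{k+1}-p^k\to0$. So the point of $\Pi_W$ nearest to $p^k$ is eventually constant. This proves (a) and, with Lemma 4, (b).

*Case 2: (Had).* Each $J_{S,T}$ has the form (1) on $Z_{S,T}$, with data $(w_i)_{i\notin S\cup T}$. There are finitely many admissible pairs, and the preimage of a null set under a coordinate projection is null. By Proposition 1(a), for almost every parameter, the vector $(x_iy_i)_{i\notin S\cup T}$ therefore takes finitely many values on the critical points of $J_{S,T}$ in any level set.

Let $\bar p$ be a limit point of $\{p^k\}_k$, and apply Lemma 3 along a corresponding subsequence. In coordinates, (7) reads
$$\begin{aligned}
|\partial_iF(x^k)+(p_i^k-w_i)y_i^k|&\lesssim\delta_k(1+|y_i^k|),\\
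|\partial_iG(y^k)+(p_i^k-w_i)x_i^k|&\lesssim\delta_k(1+|x_i^k|).
\end{aligned}$$
For $i\in S$, divide the second inequality by $|x_i^k|$. Since $\nabla G(y^k)$ is bounded, we get $\bar p_i=w_i$. The first inequality gives the same for $i\in T$.

By Lemma 3(c), $\nabla F(x^k)\to\nabla F(\bar x)$ and $\nabla G(y^k)\to\nabla G(\bar y)$. Pass to the limit in the first inequality for $i\notin T$, and in the second for $i\notin S$. Since $\bar y_S=0$ and $\bar x_T=0$, the resulting equations say that $\bar z$ is a critical point of $J_{S,T}$ on $Z_{S,T}$. Moreover $J_{S,T}(\bar z)\le J(z^0)$, and $\bar p_i=\bar x_i\bar y_i$ for $i\notin S\cup T$.

Hence all limit points of the bounded sequence $\{p^k\}_k$ lie in a finite set of the required kind. Since $p^{k+1}-p^k\to0$, there is exactly one. □

*Remark 3.* The first two exponents in (b) are sharp. Example 1 satisfies (Mat) and (Ker). Take a nonexceptional $w\neq0$ and $J(z^0)<s$. Then $|x^k|\to\infty$ and $y^k\to0$, and (7) gives $p^k\to w$, so $J^*=0$. Minimizing over $y$ gives
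$$e_k\ge\frac{w^2}{2(1+|x^k|^2)}.$$
With the upper bounds in (b), this forces $e_k\asymp k^{-1/2}$ and $|x^k|\asymp k^{1/4}$.

*Remark 4.* We do not claim that the exponent $1/8$ is optimal, and we do not know whether the products converge for the exceptional parameters. For matrix products satisfying neither (Mat) nor (Ker), our convergence result is that of Theorems 1 and 3, which covers all initial points with $J(z^0)<s_*$.
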